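# Adversarial Prediction in Linear Time: Multivariate Losses and Multiple Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial prediction trains a classifier against a multivariate loss by solving a zero-sum game over all labelings of $n$ examples. The known reductions of this game have $n^2$ variables, and they need binary labels and a loss that is affine in the number of true positives. We show that the game can be solved to accuracy $\epsilon$ in time $O(n)+2^{\mathrm{poly}(1/\epsilon)}$, for any fixed number of classes and any loss that is Hölder continuous in the recalls and the relative class sizes. This covers F-scores, the Jaccard index, G-mean, H-mean, macro-F1 and mean IoU. No convexity is needed, and the result holds even for losses whose best responses are NP-hard to approximate. The reason is that the examples can always be pooled into a number of groups that does not depend on $n$. We complement this with two lower bounds for $m\ge3$ classes under the Exponential Time Hypothesis. The exponential dependence on a power of $1/\epsilon$ is necessary for this family of losses, and for arbitrary bounded losses even constant accuracy takes time $\exp((\log n)^{m-1-o(1)})$.

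## 1 Introduction

Classifiers are often judged by measures, such as the F-score, that do not decompose over examples. Adversarial prediction [1] optimizes such a measure directly. A predictor chooses a distribution $p$ over labelings $\mathbf y\in[m]^n$ of the whole sample. An adversary chooses a distribution $q$ over true labelings $\mathbf z\in[m]^n$, subject to matching feature statistics of the data. Dualizing these constraints gives potentials $\psi\in\mathbb R^{n\times m}$ and the game

$$V(\psi)=\min_p\max_q\ \mathop{\mathbb E}_{\mathbf y\sim p,\ \mathbf z\sim q}\Big[\ell(\mathbf y,\mathbf z)+\sum_{k=1}^n\psi_{k,z_k}\Big].\tag{1}$$

This game has $m^n$ strategies per player. It must be solved at each training step and again at prediction time.

Wang et al. [1] used constraint generation, with no bound on the running time. Shi, Zhang and Yu [2] found that the binary F-score game depends on $p$ and $q$ only through $n^2$ linear statistics, and solved the reduced problem by a variance-reduced Bregman method. Fathony and Kolter [3] extended this reduction to binary measures that are affine in the number of true positives once the class sizes are fixed. They then work with minibatches, because $n^2$ variables are too many for a full dataset.

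Two questions remain. Is quadratic size inherent? And can one handle measures that are not affine, or that involve several classes? Structured SVMs accommodate every binary contingency-table measure [4], and many common measures are nonlinear or multi-class [5]. The existing tools do not reach this generality. Exact linear statistics fail for the Jaccard index, whose loss matrix has full rank $2^n$ [6]. Best-response oracles can fail too. For the loss $|1-2\cdot\text{recall}|$, if the adversary marks as positive the endpoints of a random edge of a graph, then a best response is a maximum cut, which is APX-hard [7].

We answer both questions at every fixed accuracy, with three contributions.

(a) For a broad family of *regular* losses (§2), the examples can be pooled into $\mathrm{poly}(1/\epsilon)$ groups, whatever $n$ and $\psi$ are (§3).

(b) This gives an $\epsilon$-equilibrium after one pass over the potentials and polylogarithmic further work (§4).

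(c) With three or more classes, regularity cannot be dropped and the dependence on $\epsilon$ cannot be made polynomial (§5).

Rounding and grouping are classical in approximation schemes, for example for bin packing [8] and anonymous games [9], and the related Jaccard median problem has an approximation scheme [10]. Rounding alone leaves about $(\log n)^{m-1}$ groups in (1), which gives only quasi-polynomial time. By (c), quasi-polynomial time is unavoidable for general losses. Our main new step shows that under a regular loss the adversary needs only constantly many scales of class size, and that at those scales only constantly many distinctions between examples matter.

## 2 Confusion Matrices and Regular Losses

This section defines the losses we treat and puts the game in a normal form. The number of classes $m\ge2$ is fixed, and $n\ge3$.

**Features.** The confusion matrix has entries $C_{ab}=|\{k:y_k=a,\ z_k=b\}|$. Its row sums $r_a$ and column sums $c_b$ are the predicted and true class sizes. Let $\phi(\mathbf y,\mathbf z)$ collect

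- the *recalls* $C_{ab}/c_b$, for all $a,b$;
- the *size ratios* $s/(s+s')$, for all $s,s'$ among $r_1,\dots,r_m,c_1,\dots,c_m,n$.

We set $0/0=0$. The ratio of a size with itself records whether the class is empty, so the usual conventions for empty classes can be expressed.

**Assumption 1** (regular loss). *We have $\ell=f\circ\phi$, where $f$ maps the unit cube to $[0,1]$ and $|f(u)-f(v)|\le H\|u-v\|_\infty^\alpha$ for constants $H$ and $\alpha\in(0,1]$.*

Throughout, $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on $m,H,\alpha$ only. Arithmetic, logarithms, rounding, random draws and evaluations of $f$ have unit cost.

**Examples.** Fix $a,b$ and put $\rho=C_{ab}/c_b$, $x=c_b/(r_a+c_b)$ and $x'=r_a/(r_a+c_b)$. The following scores give regular losses, after rescaling and clipping to $[0,1]$.

- For $a=b$, the F-score is $F=2\rho x$ and the Jaccard index is $F/(2-F)$. Averaging over classes gives macro-F1 and mean IoU.
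- Balanced accuracy, G-mean, H-mean, Q-mean and worst-class recall are Hölder functions of the diagonal recalls.
- With $u=\rho x$, we have $C_{ab}^2/(r_ac_b)=\min(u,x')^2/x'+u\rho$, which is Lipschitz. So the cosine scores $C_{ab}/\sqrt{r_ac_b}$ qualify. So does the binary Matthews correlation, which is their determinant.
- Every Hölder function of $C/n$ qualifies.

Precision on its own is not regular, because it is unstable when $r_a\ll c_b$.

**Costs.** Let $w_{kb}=\max_a\psi_{ka}-\psi_{kb}\ge0$ and $\kappa(\mathbf z)=\sum_kw_{k,z_k}$. Up to a known constant, the payoff in (1) is

$$U(\mathbf y,\mathbf z)=\ell(\mathbf y,\mathbf z)-\kappa(\mathbf z).$$

A pair $(p,q)$ is an *$\epsilon$-equilibrium* if $\max_{\mathbf z}U(p,\mathbf z)-\min_{\mathbf y}U(\mathbf y,q)\le\epsilon$. Fix a labeling $\mathbf z^\circ$ of cost zero. It weakly dominates every labeling of cost at least $1$, and the value of $U$ lies in $[0,1]$.

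**Cells.** We may assume that $1/\epsilon$ is an integer and $\epsilon\le1/m$. Replace each $w_{kb}$ by $0$ if it is below $\epsilon/n$, and by $1$ if it is at least $1$. Otherwise round it down to a power of $1+\epsilon$.

No cost increases, and a labeling whose rounded cost is below $1$ has lost at most $2\epsilon$. Hence the value changes by at most $2\epsilon$. An $\epsilon'$-equilibrium of the rounded game becomes an $(\epsilon'+2\epsilon)$-equilibrium of the original once the adversary replaces labelings of rounded cost at least $1$ by $\mathbf z^\circ$.

In §3 and §4 we use the rounded costs. Examples with the same cost vector form a *cell*. There are $O(\epsilon^{-1}\log(n/\epsilon))^{m-1}$ cells.

**Resolution.** Set $R=\lceil(m/\epsilon)^{2/\alpha}\rceil$, so that $R\ge8m$. By Jensen's inequality, random feature vectors satisfy

$$\mathbb E\|\phi-\phi'\|_\infty=O(R^{-1/2})\quad\Longrightarrow\quad\mathbb E|f(\phi)-f(\phi')|=O(\epsilon).\tag{2}$$

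## 3 Adversarial Prediction with Constantly Many Groups

Consider a true class of size $c$. Cost differences far below $1/c$ are negligible in total, and those far above $1/c$ can be paid by only a small fraction of its members. So only differences near $1/c$ matter. The difficulty is that a mixed strategy may spread $c$ over $\log n$ scales. We first reduce the number of scales and then form the groups. The proofs are in Appendix A.

**Landmarks.** For nonempty $B\subseteq[m]$, let $w^B_k=\min_{b\in B}w_{kb}$. Let $T_B(j)$ be the sum of all but the $j$ largest of $w^B_1,\dots,w^B_n$, and define

$$j_{B,i}=\min\{j\ge0:\ T_B(j)\le i\epsilon\},\qquad i=0,\dots,1/\epsilon.$$

A *landmark set* $\Lambda$ consists of $1$, $n$, all nonzero $j_{B,i}$, and at most $4m/\epsilon$ further powers of two in $[1,n]$. It has $O(1/\epsilon)$ elements, and there are $O(\log n)^{4m/\epsilon}$ such sets.

A *gap* is an open interval $(\lambda,\lambda')$ between consecutive landmarks with $\lambda'>2\lambda$. Two labelings *collide* if some class size of the first and some class size of the second lie in the same gap.

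**Lemma 1.** *For any distributions $p,q$ on labelings, there is a landmark set under which every fixed labeling collides with a draw from $p$ with probability at most $m^2\epsilon$, and likewise for $q$.*

The next lemma moves all class sizes close to landmarks. It shrinks classes by random subsampling, which preserves their recalls, and puts the discarded examples into much larger classes.

**Lemma 2** (compression). *Fix a landmark set. For every $\mathbf z$ with $\kappa(\mathbf z)\le1$, there is a random labeling $\mathbf z'$ such that:*

*(a) $\kappa(\mathbf z')\le\kappa(\mathbf z)+m\epsilon$;*

*(b) every nonzero class size of $\mathbf z'$ is within a factor $2R^m$ of a landmark;*

*(c) $\mathbb E\|\phi(\mathbf y,\mathbf z')-\phi(\mathbf y,\mathbf z)\|_\infty=O(R^{-1/2})$ for every $\mathbf y$ that does not collide with $\mathbf z$.*

**Groups.** Let $\eta=1/(4R^{m+1})$ and define the thresholds

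$$\Theta=\{i\eta/\lambda:\ \lambda\in\Lambda,\ i=0,1,\dots,\eta^{-2}\}.$$

Two examples are in the same *group* if they agree on all the comparisons $w_{ka}-w_{kb}>\vartheta$, for $a,b\in[m]$ and $\vartheta\in\Theta$. Groups are unions of cells, and their number is

$$G\le(|\Theta|+1)^{m^2}=\mathrm{poly}(1/\epsilon).$$

A *shuffle* is a permutation $\pi$ of the examples that preserves every group. Costs within a group can be far apart, so a shuffle can make a cheap labeling expensive. A small repair removes this excess. Call a labeling *admissible* if its cost is at most $2$ and every nonzero class size is within a factor $4R^m$ of a landmark.

**Lemma 3** (repair). *Let $\mathbf z$ be admissible and let $\pi$ be any shuffle. In time $O(n)$ one can compute a labeling $\mathbf z''$ with $\kappa(\mathbf z'')\le\kappa(\mathbf z)+O(1/R)$ and*

$$\|\phi(\mathbf y,\mathbf z'')-\phi(\mathbf y,\pi\mathbf z)\|_\infty=O(1/R)\quad\text{for all }\mathbf y.$$

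**Types.** For a uniformly random shuffle $\pi$, let

$$\bar\ell(\mathbf y,\mathbf z)=\mathbb E\,\ell(\mathbf y,\pi\mathbf z)=\mathbb E\,\ell(\pi\mathbf y,\mathbf z).$$

This depends on each labeling only through $mG$ counts, namely the number of examples of each group in each class. The *type* of a labeling records, for each count, whether it is zero and otherwise which interval $[(1+1/R)^i,(1+1/R)^{i+1})$ contains it. There are $O(R\log n)^{mG}$ types.

**Lemma 4.** *If $\mathbf y,\mathbf y'$ have the same type and $\mathbf z,\mathbf z'$ have the same type, then $|\bar\ell(\mathbf y,\mathbf z)-\bar\ell(\mathbf y',\mathbf z')|=O(\epsilon)$.*

## 4 A Linear-Time Algorithm

The right landmark set depends on the unknown equilibrium, so Algorithm 1 tries them all. For each one it computes an approximate upper bound and an approximate lower bound on the value.

**Algorithm 1: Adversarial prediction by grouping**

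1. Round the costs and count the examples in each cell.
2. For each landmark set $\Lambda$:
   - Form the groups. For each realizable type $\tau$, find a cheapest labeling $\mathbf z_\tau$ of that type, stored as counts per cell and class.
   - Compute a matrix $M$ with $M_{\sigma\tau}=\bar\ell(\mathbf z_\sigma,\mathbf z_\tau)-\kappa(\mathbf z_\tau)\pm O(\epsilon)$.
   - Solve the game $M$, obtaining its value $v^+$ and an optimal row strategy.
   - Solve it again using only columns with admissible $\mathbf z_\tau$, obtaining $v^-$ and an optimal column strategy.
3. Keep the $\Lambda$ that minimizes $v^+-v^-$.
4. The predictor draws a row $\sigma$ and plays a uniform shuffle of $\mathbf z_\sigma$. The adversary draws a column $\tau$, shuffles $\mathbf z_\tau$ uniformly, and repairs it. If the result has cost at least $1$, the adversary plays $\mathbf z^\circ$ instead.

Our main guarantee follows; the proof is in Appendix B.

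**Theorem 1.** *Let Assumption 1 hold. For arbitrary potentials $\psi$, with probability at least $1-\epsilon$, Algorithm 1 returns an $O(\epsilon)$-equilibrium of (1) and determines $V(\psi)$ to within $O(\epsilon)$. It makes one $O(n)$-time pass over $\psi$ and takes $(\epsilon^{-1}\log n)^{\mathrm{poly}(1/\epsilon)}$ further steps. The total time, and the time to draw from either strategy, is*

$$O(n)+2^{\mathrm{poly}(1/\epsilon)}.$$

**Training.** Let $\mathbf x_k\in\mathbb R^D$ satisfy $\|\mathbf x_k\|_2\le1$, let $\tilde y_k$ be the training labels, and set $\psi_{kb}(\theta)=\langle\theta_b,\mathbf x_k\rangle/n$. As in [1, 2], training minimizes

$$J(\theta)=\tfrac\nu2\|\theta\|_F^2+V(\psi(\theta))-\sum_k\psi_{k,\tilde y_k}(\theta).$$

**Corollary 1.** *Under Assumption 1, $J$ can be minimized to expected error $O(\epsilon)$ in $\lceil1/(\nu\epsilon)\rceil$ iterations, each taking time $O(nD)+2^{\mathrm{poly}(1/\epsilon)}$.*

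**Discussion.** At fixed accuracy, the full-sample game costs no more, up to a constant, than reading its potentials. Those potentials need not be bounded or balanced, and the adversary may use classes with very few members. The reductions in [2, 3] are exact, and they remain preferable for affine measures at high accuracy and moderate $n$. We have not optimized the polynomial in the exponent, and we do not claim that Algorithm 1 is practical as stated.

## 5 Lower Bounds for Three or More Classes

We now show that both the continuity assumption and the form of the running time are needed. We assume the randomized Exponential Time Hypothesis (ETH): for some $c>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$ [11].

**Theorem 2.** *Assume randomized ETH and fix $m\ge3$.*

*(a) There is a constant $\epsilon>0$ such that, for every $\delta>0$, no algorithm running in time $\exp(O((\log n)^{m-1-\delta}))$ approximates $V(\psi)$ to within $\epsilon$ for all $[0,1]$-valued losses given as tables over confusion matrices.*

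*(b) For every $c<1/3$, no algorithm running in time $\mathrm{poly}(n)\,2^{O(\epsilon^{-c})}$ approximates $V(\psi)$ to within $\epsilon$ for all losses satisfying Assumption 1 with $H=\alpha=1$.*

The exponent $m-1$ in (a) is within one of the truth. For any bounded loss, both players can be taken to be symmetric within cells. The game on exact cell counts then has size $\exp(O((\log n)^m))$ at fixed $\epsilon$.

**Construction.** Both parts come from one reduction from vertex cover. Let $d=m-1$. Take a graph with $N$ vertices, edge set $E$, degrees between $1$ and $\Delta$, and vertex cover number $\mathrm{vc}$. Orient its edges arbitrarily. Give each vertex $v$ a block of $n_v$ examples and a vector $\mu_v\in(0,\frac1{2d}]^d$. For parameters $\zeta,\beta\in(0,1]$, require:

- **(S1)** For each $v$, the blocks $u\ne v$ with $\frac1d\sum_{b\le d}\mu_{ub}/\mu_{vb}<1+\zeta$ contain at most $\beta n_v$ examples in total.
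- **(S2)** $n_v\mu_{vb}\ge N^2/\beta^2$ for all $v$ and $b\le d$.

For $a\in\{1,2\}$, define the *readings*

$$X_v^a=\frac1{n_v}\Big[\sum_{b\le d}\frac{C_{ab}}{d\mu_{vb}}+2(n_v-r_a)_+\Big].$$

The predictor is rewarded for low readings:

$$Q(\mathbf y,\mathbf z)=\Delta\max_{uv\in E}h(X_u^1,X_v^2),$$

$$h(s,t)=(1-s)_++(1-t)_++(1+\zeta-\max(s,t))_+.$$

An example in block $v$ has cost $w_{kb}=1/(Nn_vd\mu_{vb})$ for $b\le d$, and $w_{km}=0$. Let $W$ be the value of the game in which the predictor maximizes $Q+\kappa$. Since $0\le Q\le4\Delta$, the choice $\ell=1-Q/(4\Delta)$ and $\psi=-w/(4\Delta)$ is an instance of (1), with $V=1-W/(4\Delta)$.

Condition (S1) ensures that the predictor cannot appreciably lower a reading by pointing at the wrong block. This lets the adversary encode a vertex cover in the label frequencies of the blocks.

**Lemma 5.** *Under (S1) and (S2),* $\ 0\le W-(1+\zeta\,\mathrm{vc}/N)\le18\Delta\beta$.

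Appendix C proves this lemma and chooses the blocks for each part of Theorem 2.

## 6 Conclusions and Future Work

For regular losses and a fixed number of classes, adversarial prediction takes linear time at every fixed accuracy. For arbitrary losses with three or more classes, under ETH, it takes quasi-polynomial time.

Theorem 2(b) concerns the family of regular losses as a whole, so a particular measure such as the Jaccard index may still admit polynomial dependence on $1/\epsilon$. Our method also leaves open losses built directly from precisions, and a number of classes that grows with $n$.

## A Proofs for Section 3

*Proof of Lemma 1.* For each class size, under each of $p$ and $q$, take the quantiles at levels $\epsilon,2\epsilon,\dots,1$. For each positive quantile $\xi$, add $2^{\lfloor\log_2\xi\rfloor}$ as a landmark, and also twice this number if it is at most $n$. This adds at most $4m/\epsilon$ powers of two.

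Each positive quantile now lies between two landmarks of ratio at most $2$, so no gap contains a quantile. Each class size therefore falls in any given gap with probability at most $\epsilon$. A union bound over the $m^2$ pairs of classes finishes the proof. □

*Proof of Lemma 2.*

**Target sizes.** List the landmarks and the nonzero class sizes of $\mathbf z$ in increasing order. Cut the list into *clusters* wherever the ratio of consecutive entries exceeds $R$. A cluster, and each class in it, is *anchored* if the cluster contains a landmark, and *floating* otherwise.

The first cluster contains $1$. The last contains $n$ and also the largest class, whose size is at least $n/m$. Each floating cluster lies in $(R\lambda,\lambda'/R)$ for some gap $(\lambda,\lambda')$.

Process the clusters in increasing order, leaving anchored ones unchanged. Multiply each floating cluster by the factor that makes its smallest entry equal to $R$ times the current largest entry of the preceding cluster. This factor is below $1$. Let $t_b\le c_b$ be the resulting target for class $b$. We have:

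1. Ratios within a cluster are unchanged. Entries of different clusters keep their order and differ by a factor of at least $R$.
2. Each $t_b$ is within a factor $R^m$ of a landmark, since a chain of at most $m$ ratios, each at most $R$, leads to one.
3. If $b$ floats in $(\lambda,\lambda')$, then $t_b,c_b\in[R\lambda,\lambda'/R]$.

**Relabeling.** Consider a gap $(\lambda,\lambda')$ containing floating classes. Let $B$ be the set of classes larger than all of them. It is nonempty because it contains the largest class. The cluster just above the floating clusters of this gap is anchored and has not moved, so

$$t_b\ge Rc_a\quad\text{for all }b\in B\text{ and all }a\text{ floating in this gap.}\tag{3}$$

Each such class $a$ keeps a uniformly random subset of $\lceil t_a\rceil$ members. It also keeps its members among the $\lambda$ examples with the largest $w^B_k$, with ties broken in a fixed way. Every other member moves to its cheapest class in $B$. Doing this simultaneously for all gaps, to the original members of each class, defines $\mathbf z'$.

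**Part (a).** For the gap above, let $s$ be the number of examples that $\mathbf z$ labels outside $B$. Then $s\le m\lambda'/R$ and $\lambda<\lambda'/R^2$, so $\lambda+s\le\lambda'-1$. Each of the other $n-s$ examples pays at least $w_k^B$, whence

$$T_B(\lambda'-1)\le T_B(s)\le\kappa(\mathbf z)\le1.$$

Let $i\ge0$ be minimal with $T_B(\lambda'-1)\le i\epsilon$. Then $i\le1/\epsilon$ and $j_{B,i}<\lambda'$. Since $j_{B,i}$ is zero or a landmark, $j_{B,i}\le\lambda$. Thus $T_B(\lambda)\le i\epsilon$, and minimality of $i$ gives

$$T_B(\lambda)-T_B(\lambda'-1)\le\epsilon.$$

At most $s$ examples leave the classes of this gap, and none is among the top $\lambda$ for $w^B$. Their new costs therefore sum to at most $T_B(\lambda)-T_B(\lambda+s)\le\epsilon$. At most $m$ gaps contribute, which proves (a).

**Part (b).** Empty classes stay empty. Define the *core* of a nonempty class $b$ as its random subset if it floats, and as the whole class otherwise. Besides its core, the new class contains at most $mt_b/R$ arrivals, by (3). If it floats, it also retains at most $\lambda\le t_b/R$ further members, and rounding $t_b$ up adds at most $1\le t_b/R$. Its new size thus lies in

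$$[\,t_b,\ (1+(m+2)/R)\,t_b\,].$$

Together with property 2, this proves (b).

**Part (c).** A random core has at least $R$ members. The fraction of it carrying a given predicted label is an unbiased estimate of the original recall, with variance at most $1/R$. The members outside the core change this fraction by $O(1/R)$.

For size ratios, we may replace the new sizes by their targets at an error of $O(1/R)$. Property 1 shows that ratios between true classes change by $O(1/R)$.

It remains to compare a floating class in $(\lambda,\lambda')$ with $n$ or with some $r_a$. Since there is no collision, the latter is at most $\lambda$ or at least $\lambda'$. By property 3, the size ratio is within $1/R$ of the same endpoint of $[0,1]$ before and after. □

*Proof of Lemma 3.* Number the nonempty classes of $\mathbf z$ so that $c_1\ge\dots\ge c_{m'}$. Let $u_{kb}=\min_{a\le b}w_{ka}$, and define the nonnegative quantities

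$$e_{kb}=w_{kb}-u_{kb}=\max_{a\le b}(w_{kb}-w_{ka}),$$

$$g_{kb}=u_{k,b-1}-u_{kb}=\min_{a<b}(w_{ka}-w_{kb})_+\qquad(b\ge2).$$

By telescoping, every $\mathbf x\in[m']^n$ satisfies

$$\kappa(\mathbf x)=\sum_ku_{km'}+\sum_b\sum_{k:\,x_k=b}e_{kb}+\sum_{b\ge2}\sum_{k:\,x_k<b}g_{kb}.\tag{4}$$

Choose a landmark $\lambda_b$ within a factor $4R^m$ of $c_b$. Then

$$\eta/\lambda_b\le1/(Rc_b),\qquad1/(\eta\lambda_b)\ge R/c_b.$$

Call $e_{kb}$ or $g_{kb}$ *heavy* if it exceeds $1/(\eta\lambda_b)$, and *light* otherwise. Both are maxima or minima of cost differences, clipped at zero. So whether they exceed a given threshold in $\Theta$ depends only on the group of $k$. In particular, heaviness is constant on groups, and light values within a group differ by at most $1/(Rc_b)$.

**The light terms are stable.** Let $\kappa_0$ be (4) with the heavy terms deleted, and let $\mathbf x=\pi\mathbf z$. The $e$-sum of index $b$ has at most $c_b$ terms, so shuffling changes it by at most $1/R$.

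The $g$-sum of index $b$ equals the sum of all light $g_{kb}$, which is a constant, minus their sum over $\{k:x_k\ge b\}$. That set has at most $mc_b$ members, so this sum changes by at most $m/R$. Therefore

$$\kappa_0(\mathbf x)\le\kappa_0(\mathbf z)+O(1/R)\le\kappa(\mathbf z)+O(1/R).$$

**The heavy terms can be removed.** Suppose example $k$ pays a heavy term under $\mathbf x$. Let $b$ be the largest index of such a term, so that $b\ge x_k$. Move $k$ to its cheapest class among $1,\dots,b$. Its new cost is

$$u_{kb}=u_{km'}+\sum_{a>b}g_{ka},$$

and each of these $g_{ka}$ is a light term that it already paid. Doing this for all such examples takes time $O(n)$ and gives $\mathbf z''$ with $\kappa(\mathbf z'')\le\kappa_0(\mathbf x)$.

**Few labels change.** The number of examples paying a heavy term of index $b$ is the same under $\mathbf x$ as under $\mathbf z$. Since $\kappa(\mathbf z)\le2$, it is at most $2c_b/R$. An example moved on account of index $b$ leaves and enters classes of size at least $c_b$. Hence each class $a$ gains and loses at most $2mc_a/R\le c_a/4$ members. No class becomes empty or nonempty, and every feature changes by $O(1/R)$. □

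*Proof of Lemma 4.* Shuffling an argument does not change $\bar\ell$. So we may arrange that, in each group and class, $\mathbf y$ and $\mathbf y'$ overlap in the smaller of their two counts, and likewise for $\mathbf z$ and $\mathbf z'$.

Then $\mathbf y$ and $\mathbf y'$ disagree on at most a $1/R$ fraction of each group. Corresponding classes of $\mathbf z$ and $\mathbf z'$ differ in an $O(1/R)$ fraction of their members. Corresponding class sizes agree within a factor $1+1/R$.

A uniform shuffle sends any given example to a disagreement of $\mathbf y$ and $\mathbf y'$ with probability at most $1/R$. Thus

$$\mathbb E\|\phi(\mathbf y,\pi\mathbf z)-\phi(\mathbf y',\pi\mathbf z')\|_\infty=O(1/R),$$

and (2) applies. □

## B Proofs for Section 4

*Proof of Theorem 1.*

**Running time.** Landmarks and groups are computed from the cell counts. A cheapest labeling of a given type is an integral minimum-cost flow from cells to (group, class) pairs, with lower and upper bounds on what each pair receives. The same computation detects unrealizable types. Its time is polynomial in the number of cells and in $\log n$.

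To estimate $\bar\ell(\mathbf z_\sigma,\mathbf z_\tau)$, sample $R$ members with replacement from each nonempty class of $\mathbf z_\tau$. Generate a uniform shuffle only on these examples, and look up their predicted labels from the counts. This estimates the recalls with expected error $O(R^{-1/2})$, and the size ratios are known exactly. By (2), evaluating $f$ on the estimate has bias $O(\epsilon)$.

Let $L$ be the total number of matrix entries over all landmark sets. By Hoeffding's inequality, $O(\epsilon^{-2}\log(L/\epsilon))$ repetitions per entry make all entries accurate to $O(\epsilon)$ with probability at least $1-\epsilon$. We condition on this event.

The matrix games are solved by linear programming. All the work after the first pass is bounded by $(\epsilon^{-1}\log n)^t$ for some $t=\mathrm{poly}(1/\epsilon)$. Since $\log n\le2t\,n^{1/(2t)}$,

$$(\epsilon^{-1}\log n)^t\le(2t/\epsilon)^t\sqrt n\le n+(2t/\epsilon)^{2t}.$$

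Shuffling and repairing a labeling take time $O(n)$.

**Every landmark set gives valid bounds.** Put $\bar U=\bar\ell-\kappa$. By Lemma 4, if $\mathbf y$ and $\mathbf z$ have types $\sigma$ and $\tau$, then

$$\bar U(\mathbf y,\mathbf z)\le M_{\sigma\tau}+O(\epsilon),\qquad\bar U(\mathbf y,\mathbf z_\tau)\ge M_{\sigma\tau}-O(\epsilon).\tag{5}$$

Let $p,q$ be the strategies of step 4. The first inequality gives $U(p,\mathbf z)\le v^++O(\epsilon)$ for every $\mathbf z$. Lemma 3 and the second inequality give

$$U(\mathbf y,q)\ge\mathbb E_\tau\bar U(\mathbf y,\mathbf z_\tau)-O(\epsilon)\ge v^--O(\epsilon)$$

for every $\mathbf y$. It therefore suffices to find one landmark set with $v^+-v^-\le O(\epsilon)$.

Let $(p^*,q^*)$ be an exact equilibrium of $U$, with value $v\ge0$ and with $q^*$ supported on labelings of cost at most $1$. Take the landmark set that Lemma 1 gives for this pair.

**The lower bound is close to $v$.** Let $q'$ be the distribution of the compression of $\mathbf z\sim q^*$. By Lemmas 1 and 2 and (2),

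$$U(\mathbf y,q')\ge U(\mathbf y,q^*)-O(\epsilon)\ge v-O(\epsilon)\quad\text{for all }\mathbf y.$$

Averaging over shuffles of $\mathbf y$ gives $\bar U(\mathbf y,q')\ge v-O(\epsilon)$.

Each compressed labeling has cost at most $1+m\epsilon\le2$. The cheapest labeling of its type costs no more and has class sizes within a factor $1+1/R$ of it, so it is admissible. By (5), the distribution of types under $q'$ witnesses $v^-\ge v-O(\epsilon)$.

**The upper bound is close to $v$.** If $\kappa(\mathbf z)>1$, then $\bar U(p^*,\mathbf z)<0\le v$. Otherwise let $\mathbf z'$ be the compression of $\mathbf z$, which is admissible. Let $\mathbf z''$ be the repair of a uniform shuffle of $\mathbf z'$.

Shuffling does not change the predictor's class sizes, so Lemmas 1 and 2 apply to the shuffled version of $p^*$. They give the first inequality below, and Lemma 3 gives the second:

$$\bar U(p^*,\mathbf z)\le\mathbb E\,\bar U(p^*,\mathbf z')+O(\epsilon)\le\mathbb E\,U(p^*,\mathbf z'')+O(\epsilon)\le v+O(\epsilon).$$

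By (5), the distribution of types under $p^*$ witnesses $v^+\le v+O(\epsilon)$.

The returned pair is thus an $O(\epsilon)$-equilibrium, and its $v^+$ is within $O(\epsilon)$ of $v$. Undoing the rounding of §2 adds $2\epsilon$. □

*Proof of Corollary 1.* If $q$ guarantees $V(\psi)-\epsilon'$, then playing $q$ under other potentials $\psi'$ shows that

$$V(\psi')\ge V(\psi)-\epsilon'+\mathbb E_{\mathbf z\sim q}\sum_k(\psi'-\psi)_{k,z_k}.$$

Let $\mathbf e_b$ denote the $b$-th unit vector. For one draw $\mathbf z\sim q$, the matrix

$$\nu\theta+\frac1n\sum_k\mathbf x_k(\mathbf e_{z_k}-\mathbf e_{\tilde y_k})^\top$$

is therefore an unbiased $\epsilon'$-subgradient of $J$, for which the $\nu$-strong convexity inequality holds up to $\epsilon'$.

The returned $q$ always uses labelings of original cost at most $1+2\epsilon$. So $\epsilon'\le3$ even when Algorithm 1 fails, and $\mathbb E\epsilon'=O(\epsilon)$.

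The unregularized part of $J$ is $\sqrt2$-Lipschitz, so the minimizer lies in the ball of radius $\sqrt2/\nu$. On that ball the stochastic subgradients have norm at most $2\sqrt2$. Projected descent with step $2/(\nu(t+1))$ and averaging weights proportional to $t$ has expected error $O(1/(\nu T))$ after $T$ steps [12]. The inexactness adds $O(\epsilon)$ to each one-step inequality in that analysis, and hence to their weighted average. □

## C Proofs for Section 5

*Proof of Lemma 5.*

**Lower bound.** Given $\mathbf z$, let $x_v$ be the reading $X_v^a$ obtained when predicted class $a$ is exactly block $v$. Then $\kappa(\mathbf z)=\frac1N\sum_vx_v$.

Let the predictor choose a uniformly random edge $uv$, and give label $1$ to block $u$, label $2$ to block $v$, and label $3$ to the rest. Since $|E|\le\Delta N$ and no vertex is isolated, its expected payoff is at least

$$\frac1N\Big[\sum_vx_v+\sum_{uv\in E}h(x_u,x_v)\Big]\ge\frac1N\Big[\sum_v\max(x_v,1)+\sum_{uv\in E}\big(1+\zeta-\max(x_u,x_v)\big)_+\Big].$$

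Put $S_t=\{v:x_v>t\}$. The right side is at least

$$1+\frac1N\int_1^{1+\zeta}\big(|S_t|+\#\{\text{edges not covered by }S_t\}\big)\,dt.$$

Adding one endpoint of each uncovered edge to $S_t$ gives a vertex cover, so the integrand is at least $\mathrm{vc}$.

**Upper bound.** Fix a minimum vertex cover. Let $s_v=1+\zeta$ on it and $s_v=1$ elsewhere. The adversary labels each example of block $u$ independently, using class $b\le d$ with probability $s_u\mu_{ub}$ and class $m$ otherwise. The expected cost is $1+\zeta\,\mathrm{vc}/N$.

Fix any $\mathbf y$, and let $X=X^a_v$. An example of block $u$ in predicted class $a$ contributes

$$s_u\cdot\frac1d\sum_{b\le d}\mu_{ub}/\mu_{vb}$$

to $n_v\mathbb EX$. By (S1), this is at least $s_v$ with at most $\beta n_v$ exceptions. Each unit by which $r_a$ falls short of $n_v$ contributes $2\ge s_v$. Hence $\mathbb EX\ge\omega:=(1-\beta)s_v$.

By (S2), $X$ is a nonnegative constant plus independent terms in $[0,\beta^2/N^2]$, so $\operatorname{Var}X\le(\beta^2/N^2)\mathbb EX$. As $X\ge0$,

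$$\mathbb E(\omega-X)_+\le\frac{\omega}{\mathbb EX}\,\mathbb E(\mathbb EX-X)_+\le\frac{\sqrt\omega\,\beta}{N}\le\frac{2\beta}N.$$

Thus $Z=\max_{v,a}(s_v-X_v^a)_+$ has mean at most $2\beta+2N\cdot2\beta/N=6\beta$. Every edge has an endpoint with $s_v=1+\zeta$, so $Q\le3\Delta Z$ and $\mathbb EQ\le18\Delta\beta$. □

*Proof of Theorem 2.* We use the following standard consequence of sparsification [11], the quasi-linear PCP theorem [13], and the linear-size reductions of [7].

> Under randomized ETH, there are constants $\Delta$ and $\gamma\in(0,1)$ such that, for every $\delta'>0$, no bounded-error algorithm running in time $O(2^{N^{1-\delta'}})$ estimates $\mathrm{vc}$ to within $\gamma N$ on $N$-vertex graphs with degrees between $1$ and $\Delta$.

Take $\beta=\zeta\gamma/(36\Delta)$. By Lemma 5, an estimate of $V$ to within $\zeta\gamma/(8\Delta)$ gives such an estimate of $\mathrm{vc}$. It remains to choose the blocks.

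**Part (a).** Let $\zeta=1/(2d)$ and $K=\lceil N^{1/d}\rceil$, so the required accuracy is a constant. Assign the vertices distinct pairs $(l,\xi)$, where $l\in[K]$ and $\xi\in\mathbb Z^d$ satisfies $\xi_1,\dots,\xi_{d-1}\in[K]$ and $\sum_b\xi_b=0$. There are $K^d\ge N$ such pairs. Set

$$\mu_{vb}=\frac{2^{\,l+\xi_b-2K}}{2d},\qquad n_v=n_0\lceil N/\beta\rceil^{\,l},$$

where $n_0=2^{O(K)}N^2$ is large enough for (S2).

To check (S1), let $v=(l,\xi)$ and $u=(l',\xi')\ne v$.

- The blocks with $l'<l$ contain at most $\beta n_v$ examples in total.
- If $l'>l$, the AM–GM inequality gives $\frac1d\sum_b\mu_{ub}/\mu_{vb}\ge2$.
- If $l'=l$, then $\xi'-\xi$ sums to zero and has a negative entry. For integers $j$ we have $2^j\ge1+j$, with slack at least $1/2$ when $j<0$. So the same average is at least $1+1/(2d)$.

We have $\log n=O(N^{1/d}\log N)$. The loss table can be written in time $n^{O(1)}$, which is $\exp(O(\sqrt N\log N))$ because $d\ge2$. We may assume $\delta<1$. An algorithm as in (a) would then estimate $\mathrm{vc}$ in further time $\exp(O(N^{1-\delta/d}\log^dN))$, a contradiction.

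**Part (b).** Number the vertices $1,\dots,N$, put $t_v=1+v/N$, and set

$$\mu_v=\frac1{4d}\,(t_v,\ 1/t_v,\ 1,\dots,1),\qquad\zeta=\frac1{4dN^2},\qquad n_v=\lceil8dN^2/\beta^2\rceil.$$

Then (S2) holds and $n=\mathrm{poly}(N)$. For $u\ne v$,

$$\frac1d\sum_b\frac{\mu_{ub}}{\mu_{vb}}=1+\frac{(t_u-t_v)^2}{d\,t_ut_v}\ge1+\zeta,$$

which gives (S1).

Since $n/n_v=N$ and $\mu_{vb}\ge1/(8d)$, the loss is an $O(N)$-Lipschitz function of $C/n$, computable in time $\mathrm{poly}(N)$. Moreover,

$$\frac{C_{ab}}n=\frac{C_{ab}}{c_b}\cdot\frac{x}{1-x},\qquad x=\frac{c_b}{c_b+n}\le\frac12.$$

Clipping $x$ at $1/2$ expresses the loss as an $O(N)$-Lipschitz function on the whole feature cube. Dividing $\ell$ and $\psi$ by a suitable $O(N)$ factor gives Assumption 1 with $H=\alpha=1$. The required accuracy becomes $\epsilon=\Omega(N^{-3})$. An algorithm as in (b) would estimate $\mathrm{vc}$ in time $\mathrm{poly}(N)\,2^{O(N^{3c})}$ with $3c<1$, again a contradiction. □
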